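# Spectral Characterizations of k-wise Independence over Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $\Sigma_1\times\cdots\times\Sigma_n$ is *$k$-wise independent* with respect to a product distribution $\mu$ if it agrees with $\mu$ on every $k$ coordinates. For uniform $\mu$, Rubinfeld and Xie bounded the distance to this property by the $\ell_1$ norm of the low-degree Fourier coefficients. On the Boolean cube, O'Donnell and Zhao replaced the $\ell_1$ norm by the $\ell_2$ norm. We show that above degree $k/2$ the $\ell_2$ norm can in turn be replaced by *operator norms* of matrices of coefficients, together with a local term. Our bound holds for every product distribution, with a constant depending only on $k$. On the cube, for typical signs of the coefficients, it gains a factor $\sqrt n$ over the O'Donnell–Zhao bound and is tight. We also bound the distance in terms of the largest coefficient. For alphabets of size $q$ we reduce the factor of Rubinfeld and Xie from $(nq)^k$ to $(nq)^{k/2}$ in the uniform case when $q\le n$, and from $n^{(k^2-k+2)/2}q^{k(k+1)}$ to $n^{k/2}q^k$ in the non-uniform case. Both factors are optimal for fixed even $k$.

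## 1 Introduction

From samples of a high-dimensional distribution one can learn the correlations among small groups of coordinates, but not the whole distribution. A *robust characterization* connects the two. It says that if the local correlations nearly satisfy certain constraints, then a small change to the distribution makes them hold exactly. Such statements are used to analyze property testers, and to transfer results from limited independence to its approximate versions. In this paper we ask in which norm the correlations need to be small.

**The $k$-wise Independent Distributions.** Let $\mu=\mu_1\times\cdots\times\mu_n$ be a product distribution with full support on a finite set $\Omega=\Sigma_1\times\cdots\times\Sigma_n$, and let $1\le k\le n$. We write $\mathcal D_{\rm kwi}$ for the set of distributions that agree with $\mu$ on every $k$ coordinates, and $\Delta$ for statistical distance. On $\mathbb Z_q^n$, put $\chi_a(x)=e^{2\pi i\,a\cdot x/q}$ and $\hat D(a)=\mathbf E_D\chi_a$. Let ${\rm wt}(a)$ count the non-zero entries of $a$, and let $M=\Theta_k((nq)^k)$ be the number of $a$ with $0<{\rm wt}(a)\le k$.

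Extending work of Alon, Goldreich and Mansour [3], Rubinfeld and Xie [14] proved for uniform $\mu$ that
$$\Delta(D,\mathcal D_{\rm kwi})\le\sum_{0<{\rm wt}(a)\le k}|\hat D(a)|.\tag{1}$$
For $q=2$, O'Donnell and Zhao [13] removed a polylogarithmic factor from a bound of Alon et al. [2] and obtained
$$\Delta(D,\mathcal D_{\rm kwi})\le e^k\Big(\sum_{0<{\rm wt}(a)\le k}|\hat D(a)|^2\Big)^{1/2}.\tag{2}$$
This is the strongest earlier bound for general $k$ that we know of. For fixed $k$, our main theorem strengthens both (1) and (2), and it allows arbitrary alphabets and marginals.

### 1.1 Our Results

Every function on $\Omega$ has an orthogonal (Hoeffding) decomposition $f=\sum_{S\subseteq[n]}f_S$, where $f_S$ depends only on $x_S$ and has mean zero in each of these coordinates. Write $f^{\le j}=\sum_{|S|\le j}f_S$, and set
$$g_D=(D/\mu)^{\le k}-1 .$$
Then $D\in\mathcal D_{\rm kwi}$ exactly when $g_D=0$. In the uniform case $g_D=\sum_{0<{\rm wt}(a)\le k}\hat D(a)\overline{\chi_a}$.

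An *assignment* $\alpha$ gives values to the coordinates in a set $S$, called its support. We write $|\alpha|=|S|$, $\mu(\alpha)$ for its probability, and $f[\alpha]$ for the value of $f_S$ at $\alpha$. The symbol $f[\alpha,\beta,\dots]$ means $f[\alpha\cup\beta\cup\cdots]$ if the supports are pairwise disjoint, and $0$ otherwise. The *flattenings* of $f$ are the matrices
$${\rm Flat}_{s,t}(f)=\Big(\sqrt{\mu(\alpha)\mu(\beta)}\,f[\alpha,\beta]\Big)_{|\alpha|=s,\ |\beta|=t}.$$
Using the operator norm for matrices, define
$$\|f\|_{\rm op}=\max_{s,t\ge1}\|{\rm Flat}_{s,t}(f)\|,\qquad \|f\|_{\rm loc}=\max_{\gamma\ne\emptyset}\Big(\sum_\alpha\mu(\alpha)f[\gamma,\alpha]^2\Big)^{1/2}.$$

**Theorem 1.1 (First Main Theorem).** *For every $k$ there is a constant $C_k$ such that, for every product distribution $\mu$ and every distribution $D$,*
$$\Delta(D,\mathcal D_{\rm kwi})\le C_k\Big(\|g_D\|_{\rm op}+\|g_D\|_{\rm loc}+\|g_D^{\le k/2}\|_2\Big).$$

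In the uniform case, for $s+t\le k$, the matrix ${\rm Flat}_{s,t}(g_D)$ has the same norm as the matrix $(\hat D(a+b))_{{\rm wt}(a)=s,\,{\rm wt}(b)=t}$ with zeros where the supports of $a$ and $b$ meet. On the uniform cube with $k\ge2$ the local term can be dropped, since the rows of a matrix are bounded by its operator norm.

For an example, take $n/k$ independent blocks of $k$ bits, each uniform except that its parity has bias $\epsilon$. Then (1) gives order $n\epsilon$ and (2) gives order $\sqrt n\,\epsilon$. Theorem 1.1 gives the correct order $\epsilon$.

The constant $C_k$ from our proof grows faster than exponentially, so for large $k$ the earlier bounds can be smaller. A Euclidean version has a singly exponential constant.

**Theorem 1.2 (Second Main Theorem).** *For every $\mu$ and $D$,*
$$\Delta(D,\mathcal D_{\rm kwi})\le2\cdot60^k\max\{\|g_D\|_2,\|g_D\|_{\rm loc}\}.$$

**Corollary 1.3.** *Let $D$ be a distribution over $\mathbb Z_q^n$. The maxima over $a$ below range over $0<{\rm wt}(a)\le k$.*

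*(a) If $\mu$ is uniform, then $\Delta(D,\mathcal D_{\rm kwi})\le2\cdot100^k\max\{q,\sqrt{nq/k}\}^k\max_a|\hat D(a)|$.*

*(b) If the $\mu_i$ are the marginals of $D$, and $\hat D^{\rm non}$ are the non-uniform Fourier coefficients of [14], then $\Delta(D,\mathcal D_{\rm kwi})\le2\cdot200^k(n/k)^{k/2}q^k\max_a|\hat D^{\rm non}(a)|$.*

The corresponding factors in [14] are $M$ and $O(n^{(k^2-k+2)/2}q^{k(k+1)})$. For $q\le n/k$, part (a) replaces $M$ by $2^{O(k)}\sqrt M$.

**Theorem 1.4 (Tightness).** *For each $k\ge2$ there are $c,C>0$ such that the following hold.*

*(a) Let $\mu$ be uniform on $\mathbb Z_q^n$, and choose uniformly random signs subject to $\sigma_a=\sigma_{-a}$. With probability at least $0.99$, every $D$ with $\hat D(a)=\epsilon\sigma_a$ for all $0<{\rm wt}(a)\le k$, where $\epsilon>0$, satisfies*
$$c\,\epsilon\sqrt{\frac M{n\log q}}\le\Delta(D,\mathcal D_{\rm kwi})\le C\epsilon\sqrt{\frac{M\log q}n}.$$

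*(b) For each $1\le j\le k/2$ there is a $D$ on the uniform cube such that $g_D$ has components only on sets of size $j$, $\|g_D\|_{\rm op}+\|g_D\|_{\rm loc}\le C/\sqrt n$, and $\Delta(D,\mathcal D_{\rm kwi})\ge c$.*

*(c) For even $k$, Corollary 1.3(a) is optimal up to a factor $C$ whenever $q\le n$, and Corollary 1.3(b) is optimal up to a factor $C$ for all $n$ and $q$.*

The upper bound in (a) comes from Theorem 1.1. On the same distributions, (1) gives $\epsilon M$ and (2) gives order $\epsilon\sqrt M$. Part (b) shows that the threshold $k/2$ in Theorem 1.1 cannot be lowered.

### 1.2 Techniques

**Previous Techniques.** The proofs in [3, 14] mix $D$ with distributions that cancel its coefficients one family at a time, so the costs add up to an $\ell_1$ norm. O'Donnell and Zhao [13] cancel all the coefficients with a single distribution, obtained from linear programming duality and hypercontractivity. Hypercontractive constants deteriorate as the smallest marginal probability decreases. We also repair $D$ by mixing, but we construct the correcting distributions differently.

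**The Euclidean Bound.** We look for a correcting density $1+\sin h$ with $h$ of degree $k$. Its low-degree part is $1+h$ up to a quadratic error, and Brouwer's theorem removes that error.

**The Spectral Bound.** A bounded density has bounded $\ell_2$ norm, so it cannot give Theorem 1.1. We therefore apply the sine to each *derivative* of $h$. We draw $x\sim\mu$ and resample about half of the coordinates, with biases given by these truncated derivatives. The cumulants of the output are linear in $h$ up to a sum of connected tensor networks, and such networks are controlled by flattenings. The central step is to show that truncation preserves flattening norms with no loss in $n$ or in the marginals.

### 1.3 Other Related Research

Derksen, Lee and Viola [7] extended the result of [14] to non-abelian groups, with a factor $3(nq)^{2k}$. Closeness results for non-uniform marginals also occur in work on random constraint satisfaction [4, Lemma B.16], [6, Theorem 4.11], with factors that grow with $n$ and $q$.

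Several of our ingredients have precedents. Mixed and operator norms of kernels appear in moment inequalities for U-statistics [8, 1], and flattenings appear in matrix chaos inequalities [5]. The local norm is a form of the generalized influences of [9]. Lemma 3.1 is in the spirit of these works, and Theorem 1.2, apart from its constant, is closely related by duality to $L^1$ estimates for U-statistics [15]. Lemma 4.2 adapts the input-output graphs of Mingo and Speicher [12]. For $k=2$ on the cube, the operator norm bound on the second level can also be derived from Krivine's Gaussian rounding [10].

### 1.4 Organization

Section 2 fixes notation. Section 3 proves Theorem 1.2, and Section 4 builds on it to prove Theorem 1.1. Section 5 treats Fourier coefficients and testing. Section 6 proves Theorem 1.4.

## 2 Preliminaries

The symbols $\mathbf E$ and $\|\cdot\|_2$ refer to $\mu$, and $\mathbf E_i$ averages over coordinate $i$. The letters $C,c$ denote positive constants that depend only on $k$ and may change between occurrences. Functions may take values in finite-dimensional Hilbert spaces.

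### 2.1 Derivatives

We have $f_S=\prod_{i\in S}(I-\mathbf E_i)\prod_{i\notin S}\mathbf E_if$ and $\|f\|_2^2=\sum_\alpha\mu(\alpha)|f[\alpha]|^2$. The *degree* of $f$ is the largest $|S|$ with $f_S\neq0$. Substituting an assignment $\gamma$ into $f$ gives $f|_\gamma$, which we still regard as a function on $\Omega$.

Let $X$ be the set of assignments $u=(i,z)$ of size one. We call $i$ the *coordinate* of $u$. An integral $\int du$ is a sum over $X$ with weights $\mu_i(z)$, so each coordinate has total weight one. Define
$$\partial_uf=f|_u-\mathbf E_if,\qquad L_uf=f-\mathbf E_if,\qquad\delta_u(x)=\frac{\mathbf 1[x_i=z]}{\mu_i(z)}-1 .$$
The operators $\partial_u$ commute. Let $\partial_\gamma$ and $\delta_\gamma$ be the products over the entries of $\gamma$. Then
$$(\partial_\gamma f)[\alpha]=f[\gamma,\alpha],\qquad f[\gamma]=\mathbf E[f\delta_\gamma].$$
In particular, $g_D[\gamma]=\mathbf E_D\delta_\gamma$ for $0<|\gamma|\le k$. Put
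$$\|f\|_\partial=\max_\gamma\|\partial_\gamma f\|_2=\max\{\|f\|_2,\|f\|_{\rm loc}\}.$$
Note that $\|\partial_uf\|_\partial\le\|f\|_{\rm loc}$.

**Fact 2.1.**

*(a) $\partial_\gamma f$ is a linear combination of restrictions $f|_{\gamma'}$, where $\gamma'$ has the same support as $\gamma$. The coefficients do not depend on $f$, and their absolute values sum to at most $2^{|\gamma|}$. If $\gamma\neq\emptyset$, the same holds with differences $f|_{\gamma'}-f|_{\gamma''}$, where $\gamma'$ and $\gamma''$ differ in one coordinate.*

*(b) $\|f|_\gamma\|_\partial\le2^{|\gamma|}\|f\|_\partial$.*

*(c) If $f$ is real and has degree at most $k$, then the $L^2(X)$-valued functions $\nabla f=(\partial_vf)_v$ and $(L_vf)_v$ have $\partial$-norm at most $\sqrt k\,\|f\|_\partial$.*

*(d) $\|L_vf\|_\partial\le\max_{u\in X}\|\partial_uf\|_\partial$.*

*Proof.* For (a), iterate $\partial_{(i,z)}f=\sum_{z'}\mu_i(z')(f|_{(i,z)}-f|_{(i,z')})$. For (b), the coefficient $(f|_\gamma)[\alpha]$ is $\sum_{\gamma'\subseteq\gamma}f[\gamma',\alpha]$ if $\alpha$ avoids the support of $\gamma$, and is zero otherwise.

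For (c), the squared $L^2$ norm of $\partial_\gamma$ applied to either function is $\sum_\alpha\mu(\alpha)f[\gamma,\alpha]^2$ with each term counted at most $k$ times.

For (d), let $j$ be the coordinate of $v$. If $\gamma$ assigns $j$, then $\partial_\gamma L_vf=\partial_\gamma f$. Otherwise $\|\partial_\gamma L_vf\|_2^2=\sum_z\mu_j(z)\|\partial_\gamma\partial_{(j,z)}f\|_2^2$. □

The map $D\mapsto g_D$ is affine, which gives the mixing principle of [3].

**Fact 2.2.** *If $w>0$ and a distribution $Q$ has $g_Q=-g_D/w$, then $(D+wQ)/(1+w)\in\mathcal D_{\rm kwi}$. Hence $\Delta(D,\mathcal D_{\rm kwi})\le w$.*

### 2.2 Cumulants

The joint cumulant of $\xi_1,\dots,\xi_d$ is
$$\kappa(\xi_1,\dots,\xi_d)=\sum_\tau c_\tau\prod_{B\in\tau}\mathbf E\prod_{l\in B}\xi_l,\qquad c_\tau=(-1)^{|\tau|-1}(|\tau|-1)!,\tag{3}$$
where $\tau$ ranges over the partitions of $[d]$. We have $\sum_\tau|c_\tau|\le d^d$. Conversely, $\mathbf E\prod_l\xi_l=\sum_\tau\prod_{B\in\tau}\kappa(\xi_l:l\in B)$. Cumulants are multilinear. For $d\ge2$ they are unchanged when constants are added, and they vanish if the variables fall into two non-empty independent groups.

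**Theorem 2.3 (Leonov–Shiryaev [11]).** *Arrange finitely many bounded random variables in non-empty rows. The joint cumulant of the row products equals $\sum_\sigma\prod_{B\in\sigma}\kappa(B)$. The sum is over those partitions $\sigma$ of all the entries that connect the rows, where two rows are adjacent if some block meets both.*

## 3 A Proof of Theorem 1.2 Based on Bounded Densities

### 3.1 Products of Low-degree Functions

**Lemma 3.1.** *Let $P$ have degree at most $k$ and take values in the linear maps $\mathcal H\to\mathcal H'$. Let $f$ have degree at most $t$ and take values in $\mathcal H$. Suppose that for every $\gamma$ the block matrix $\big(\sqrt{\mu(\alpha)\mu(\zeta)}\,P[\gamma,\alpha,\zeta]\big)_{\alpha,\zeta}$, indexed by all assignments, has norm at most $b$. Then $\|Pf\|_2\le3^{k/2+t}b\|f\|_2$. In particular, if $f$ is real and $P$ is real- or vector-valued, then*
$$\|Pf\|_2\le6^{k/2}3^t\|P\|_\partial\|f\|_2.\tag{4}$$

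*Proof.* The product $P_Sf_T$ has mean zero in every coordinate of $A=S\setminus T$ and of $B=T\setminus S$. So its $U$-component vanishes unless $U=A\sqcup B\sqcup G$ with $G\subseteq S\cap T$. That component does not change if we first average over $(S\cap T)\setminus G$. Consequently $(Pf)_U$ is the $U$-component of $\sum_{U=A\sqcup B\sqcup G}\Phi(x_A,x_B,x_G)$, where
$$\Phi(\alpha,\beta,\gamma)=\sum_\zeta\mu(\zeta)P[\gamma,\alpha,\zeta]f[\gamma,\beta,\zeta].$$
Only sets with $|U|\le k+t$ occur. By Cauchy–Schwarz, and then the hypothesis for each fixed $\beta$ and $\gamma$,
$$\begin{aligned}\|Pf\|_2^2&\le3^{k+t}\sum_{\alpha,\beta,\gamma}\mu(\alpha)\mu(\beta)\mu(\gamma)|\Phi(\alpha,\beta,\gamma)|^2\\&\le3^{k+t}b^2\sum_{\beta,\gamma,\zeta}\mu(\beta)\mu(\gamma)\mu(\zeta)|f[\gamma,\beta,\zeta]|^2\le3^{k+2t}b^2\|f\|_2^2 .\end{aligned}$$
If $\mathcal H=\mathbb R$, the block matrix has Frobenius norm at most $2^{k/2}\|\partial_\gamma P\|_2$. This gives (4). □

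From now on $\phi(y)=\sin y-y$. It satisfies $|\phi''|\le1$, $|\phi'(y)|\le|y|$ and $|\phi(y)|\le y^2/2$.

**Lemma 3.2.** *If $h$ is real and has degree at most $k$, then $\|\partial_\gamma\phi(h)\|_2\le\frac12\,8^{|\gamma|}\,54^{k/2}\|h\|_\partial^2$ for every $\gamma$.*

*Proof.* For $|\gamma'|=|\gamma|$, inequality (4) and Fact 2.1(b) give $\|(h|_{\gamma'})^2\|_2\le54^{k/2}4^{|\gamma|}\|h\|_\partial^2$. Now apply Fact 2.1(a). □

### 3.2 Proof of Theorem 1.2

**Proposition 3.3.** *Let $f$ be real, of degree at most $k$, with $\mathbf Ef=0$ and $\|f\|_\partial\le60^{-k}/2$. Then there is a distribution $Q\le2\mu$ with $g_Q=f$.*

*Proof.* Consider the real functions $h$ of degree at most $k$ with $\|h\|_\partial\le60^{-k}$. Since $8\sqrt{54}<60$, Lemma 3.2 gives $\|\phi(h)^{\le k}\|_\partial\le60^{-k}/2$. So the continuous map $h\mapsto f-\phi(h)^{\le k}$ sends this ball into itself. By Brouwer's theorem it has a fixed point, at which $(\sin h)^{\le k}=f$. In particular $\mathbf E\sin h=0$. Take $Q=(1+\sin h)\mu$. □

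*Proof of Theorem 1.2.* We may assume $g_D\ne0$. Apply Proposition 3.3 to $-g_D/w$ with $w=2\cdot60^k\|g_D\|_\partial$, and use Fact 2.2. □

## 4 The Spectral Characterization

Let $N(f)=\max\{\|f\|_{\rm op},\|f\|_{\rm loc}\}$. This is a norm on the space $\mathcal P$ of real functions of mean zero and degree at most $k$. We will show that every $f\in\mathcal P$ with $N(f)$ small lists the cumulants of some distribution.

### 4.1 Kernels and Networks

A *kernel* is a real function of finitely many variables, each ranging over a finite set with positive weights. A *split* $\mathsf s=(F,I,O)$ divides the variables into frozen, input and output variables. Define $\|K\|_{\mathsf s}$ as the maximum, over the values of the frozen variables, of the norm of $K$ as an integral operator from $L^2$ of the inputs to $L^2$ of the outputs.

The split is *proper* if $F\ne\emptyset$, or if both $I$ and $O$ are non-empty. Let $\|K\|_*$ be the maximum of $\|K\|_{\mathsf s}$ over proper splits. The only norm excluded from this maximum is the full $L^2$ norm.

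For a real function $f$ on $\Omega$, define a kernel on $X^d$ by $f^{(d)}(u_1,\dots,u_d)=f[u_1,\dots,u_d]$. Its $L^2$ norm is at most $\sqrt{d!}\,\|f\|_2$.

**Fact 4.1.**

*(a) $\|K\|_{(F,I,O)}=\|K\|_{(F,O,I)}\le\|K\|_{(F,\emptyset,I\cup O)}$.*

*(b) No split norm increases if one variable is composed with a measure-preserving map, or is averaged over the fibres of such a map.*

*(c) For a kernel on $X^d$, zeroing the entries with a repeated coordinate multiplies each split norm by at most $2^{d^2}$.*

*(d) For $f\in\mathcal P$, we have $cN(f)\le\max_{1\le d\le k}\|f^{(d)}\|_*\le CN(f)$.*

*Proof.* Part (a) says that the operator norm is invariant under transposition and is at most the Frobenius norm. In (b), if the variable is frozen we are selecting or averaging slices. Otherwise we are composing with an isometry or its adjoint.

For (c), use $\mathbf 1[i\ne j]=1-\mathbf E_\varepsilon\varepsilon_i\varepsilon_j$, with independent random signs, once for each pair of variables. Multiplying by a sign that depends on one variable preserves all split norms.

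For (d), a split with $s,t\ge1$ variables on its two sides and none frozen has norm $\sqrt{s!\,t!}\,\|{\rm Flat}_{s,t}(f)\|$. For the frozen splits use (a) and $\|\partial_\gamma f\|_2^2=\sum_{d\ge|\gamma|}\|f^{(d)}(\gamma,\cdot)\|_{L^2}^2/(d-|\gamma|)!$. □

**Lemma 4.2.** *Let $K_1,\dots,K_r$ be kernels with variable sets $V_1,\dots,V_r$, and designate some of the variables as external. Assume that:*

- *every $V_l$ contains an external variable;*
- *every non-external variable lies in at least two of the $V_l$;*
- *the intersection graph of $V_1,\dots,V_r$ is connected.*

*Let $K$ be the integral of $\prod_lK_l$ over the non-external variables. For every proper split $\mathsf s$ of $K$ there are proper splits $\mathsf s_l$ with $\|K\|_{\mathsf s}\le\prod_l\|K_l\|_{\mathsf s_l}$, such that each variable is unfrozen in at most two of the $\mathsf s_l$.*

*Proof.* Let $\mathsf s=(F,I,O)$. If $F\neq\emptyset$, we may assume $I=\emptyset$ by Fact 4.1(a). Put $V_0=I$ and $V_{r+1}=O$. We first reorder $V_1,\dots,V_r$ so that each of them either meets $F$, or meets both an earlier and a later set in $V_0,\dots,V_{r+1}$.

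If $F\ne\emptyset$, use breadth-first order from a set that meets $F$. Every subsequent set meets an earlier one, and has an external variable in $F$ or in $O$.

If $F=\emptyset$, call a set *left* if it meets $I$, and *right* otherwise. Right sets meet $O$. List the left sets first, by decreasing graph distance from the family of sets meeting $O$. Then list the right sets, by increasing distance from the family of left sets. A left set meets $V_0$, and it either meets $V_{r+1}$ or has a neighbor at smaller distance, which comes later. A right set meets $V_{r+1}$ and has an earlier neighbor.

Every variable outside $F$ occurs at least twice in $V_0,\dots,V_{r+1}$. Make it an output at its first occurrence, an input at its last, and frozen in between. Keep the variables of $F$ frozen everywhere. By the choice of order, the resulting splits $\mathsf s_1,\dots,\mathsf s_r$ are proper.

Fix the variables in $F$, and let $\Psi_0$ be a function of the variables in $I$. Obtain $\Psi_l$ by integrating $\Psi_{l-1}K_l$ over the inputs of $\mathsf s_l$. Apply the operator bound for $K_l$ with all variables other than its inputs and outputs held fixed, and then integrate over those not in $F$. This gives $\|\Psi_l\|_{L^2}\le\|K_l\|_{\mathsf s_l}\|\Psi_{l-1}\|_{L^2}$. Finally, $\Psi_r$ is the image of $\Psi_0$ under $K$. □

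### 4.2 Truncating the Derivatives

In this subsection and the next, let $h\in\mathcal P$ with $N(h)\le\lambda\le1$. Write $h_u=\partial_uh$ and $h_{uv}=\partial_u\partial_vh$, so that $\|h_u\|_\partial\le\lambda$. For every $t\ge0$ define
$$\mathcal E_t(u,v_1,\dots,v_t)=\phi(h_u)[v_1,\dots,v_t].$$

**Lemma 4.3.** *If a proper split $\mathsf s$ leaves $p$ of the variables $v_1,\dots,v_t$ unfrozen, then $\|\mathcal E_t\|_{\mathsf s}\le C^{t+1}\sqrt{p!}\,\lambda^2$.*

*Proof.* We may assume that the frozen $v$-variables form an assignment $\gamma$, since otherwise the slice is zero.

*Case 1: $u$ is frozen.* The slice has $L^2$ norm at most $\sqrt{p!}\,\|\partial_\gamma\phi(h_u)\|_2$. Apply Lemma 3.2.

*Case 2: $u$ is unfrozen and $\gamma\ne\emptyset$.* It suffices to show $\int\|\partial_\gamma\phi(h_u)\|_2^2\,du\le C^{t+1}\lambda^4$. By Fact 2.1(a), we may replace $\partial_\gamma\phi(h_u)$ by $\phi(h'_u)-\phi(h''_u)$. Here $h'_u=h_u|_{\gamma'}$ and $h''_u=h_u|_{\gamma''}$, and $\gamma',\gamma''$ differ in one coordinate, where they have entries $v'$ and $v''$.

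We have $|\phi(y)-\phi(y')|\le(|y|+|y'|)|y-y'|$. Thus (4) and Fact 2.1(b) give
$$\|\phi(h'_u)-\phi(h''_u)\|_2\le C2^t\lambda\,\|h'_u-h''_u\|_2 .$$
Moreover $(h'_u-h''_u)_u=(\nabla h_{v'}-\nabla h_{v''})|_{\gamma'}$. By Fact 2.1(b) and (c), this function has $L^2$ norm at most $2^{t+1}\sqrt k\,\lambda$, as needed.

*Case 3: nothing is frozen.* By symmetry, the two sides of the split are $(u,\alpha)$ and $(v,\beta)$, where $\alpha\in X^a$, $\beta\in X^b$ and $a+b+1=t$. The kernel equals $(\partial_v\phi(h_u))[\alpha,\beta]$. Test it against unit vectors $A(u,\alpha)$ and $B(v,\beta)$. The kernel has mean zero as $v$ ranges over any one coordinate, so we may assume the same of $B$.

For $J\subseteq[n]$, let $\delta^J_\alpha=\delta_\alpha$ if the coordinates of $\alpha$ are distinct and lie in $J$, and let $\delta_\alpha^J=0$ otherwise. For uniformly random $J$ and any function $G$,
$$G[\alpha,\beta]=2^{a+b}\,\mathbf E_J\,\mathbf E\big[G\,\delta^J_\alpha\,\delta^{J^c}_\beta\big].$$
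Fix $J$, and put $f_u=\int A(u,\alpha)\delta_\alpha^J\,d\alpha$ and $r_v=\int B(v,\beta)\delta_\beta^{J^c}d\beta$. These have degrees at most $a$ and $b$. For every $G$ we have $|\mathbf E[Gf_u]|\le\|A(u,\cdot)\|_{L^2}\sqrt{a!}\,\|G\|_2$. Hence the $L^2(X)$-valued function $f=(f_u)_u$ has $\|f\|_2\le\sqrt{a!}$, and likewise $\|r\|_2\le\sqrt{b!}$. As $a!\,b!\le t!$, it remains to prove
$$\Big|\iint\mathbf E\big[\partial_v\phi(h_u)\,f_ur_v\big]\,du\,dv\Big|\le C3^{a+b}\lambda^2\|f\|_2\|r\|_2.\tag{5}$$

Let $W_{uv}=h_u|_v-h_u=h_{uv}-L_vh_u$. Taylor's theorem gives
$$\phi(h_u)|_v=\phi(h_u)+\phi'(h_u)W_{uv}+R_{uv},\qquad|R_{uv}|\le W_{uv}^2 .$$
A term that depends on $v$ only through its coordinate contributes nothing to (5), because $r_v$ has mean zero over each coordinate. So in (5) we may replace $\partial_v\phi(h_u)$ by $\phi'(h_u)h_{uv}+R_{uv}$.

For the first term, let $\mathsf H(x)$ be the operator on $L^2(X)$ with kernel $h_{uv}(x)$. In orthonormal coordinates, the matrix of Lemma 3.1 for $P=\mathsf H$ has rows $(u,\alpha')$, columns $(v,\zeta)$ and entries
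$$\sqrt{\mu(u)\mu(\alpha')\mu(v)\mu(\zeta)}\;h[\gamma,u,\alpha',v,\zeta].$$
For $\gamma\ne\emptyset$ its Frobenius norm is at most $C\|h\|_{\rm loc}$. For $\gamma=\emptyset$ it consists of at most $k^2$ non-zero blocks, each a flattening of $h$ with rows and columns repeated at most $k$ times. Its norm is then at most $C\|h\|_{\rm op}$. Therefore $\|\mathsf Hr\|_2\le C3^b\lambda\|r\|_2$. Using $|\phi'(h_u)|\le|h_u|$ and (4), the first term contributes at most
$$\Big(\int\|h_uf_u\|_2^2\,du\Big)^{1/2}\|\mathsf Hr\|_2\le C3^{a+b}\lambda^2\|f\|_2\|r\|_2 .$$

For the second term, Fact 2.1(c) shows that $W_{u\cdot}=(W_{uv})_v$ has $\partial$-norm at most $2\sqrt k\lambda$ for each $u$. By Fact 2.1(c) and (d), the same holds for $W_{\cdot v}=(W_{uv})_u=\nabla h_v-L_v\nabla h$ for each $v$. By Cauchy–Schwarz and (4), the second term contributes at most
$$\Big(\int\|W_{u\cdot}f_u\|_2^2\,du\Big)^{1/2}\Big(\int\|W_{\cdot v}r_v\|_2^2\,dv\Big)^{1/2}\le C3^{a+b}\lambda^2\|f\|_2\|r\|_2 .$$
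This proves (5). □

### 4.3 The Correcting Distribution

For $0<\rho<1$, the noise operator $T_\rho f=\sum_S\rho^{|S|}f_S$ is an averaging operator. For $u=(i,z)$ put
$$m_u=\tfrac12\,T_\rho\Big(\sin h_u-\sum_{z'}\mu_i(z')\sin h_{(i,z')}\Big).$$
Then $|m_u|\le1$, the function $m_u$ does not depend on $x_i$, and $\sum_z\mu_i(z)m_{(i,z)}=0$. So the following procedure defines a distribution $Q_h$ on $\Omega$, which depends continuously on $h$.

> **Sampling from $Q_h$**
>
> 1. Draw $x\sim\mu$.
> 2. Independently for each $i$, set $Z_i=x_i$ with probability $1/2$. Otherwise draw $Z_i$ from the distribution $z\mapsto\mu_i(z)\big(1+m_{(i,z)}(x)\big)$.
> 3. Output $Z$.

We have $\mathbf E[\delta_u(Z)\mid x]=\frac12(\delta_u(x)+m_u(x))$. By conditional independence and (3), whenever $u_1,\dots,u_d$ have distinct coordinates,
$$\kappa_{Q_h}(\delta_{u_1},\dots,\delta_{u_d})=2^{-d}\,\kappa_\mu(\delta_{u_1}+m_{u_1},\dots,\delta_{u_d}+m_{u_d}).\tag{6}$$

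Let $\mathcal M_t(u,v_1,\dots,v_t)=m_u[v_1,\dots,v_t]$. Let $\bar{\mathcal E}_t$ be $\mathcal E_t$ with $u$ averaged over its coordinate. The corresponding average of $h_u$ is zero, so
$$\mathcal M_t=\tfrac12\rho^t\big(h^{(t+1)}+\mathcal E_t-\bar{\mathcal E}_t\big).\tag{7}$$
By Fact 4.1 and Lemma 4.3, there is $C_1\ge1$, depending on $k$ but not on $\rho$, such that
$$\|\mathcal M_t\|_{\mathsf s}\le C_1^{t+1}\rho^t\sqrt{p!}\,\lambda\tag{8}$$
for every proper split with $p$ unfrozen $v$-variables. We now fix $\rho=1/(2e(2k)^kC_1)$.

For $d\le k$ and $L\subseteq[d]$, let $K_L(u_1,\dots,u_d)$ be the joint cumulant under $\mu$ of the variables $m_{u_l}$ for $l\in L$ and $\delta_{u_l}$ for $l\notin L$. Set it to zero if a coordinate repeats.

**Lemma 4.4.** *If $|L|\ge2$, then $\|K_L\|_*\le C\lambda^2$.*

*Proof.* We write $K_L$, on tuples with distinct coordinates, as a sum of networks. By Fact 4.1(c) it is enough to bound the sum of their norms.

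*Step 1: expansion.* For $l\in L$, substitute the finite expansion
$$m_{u_l}=\sum_{t_l\ge0}\frac1{t_l!}\int\mathcal M_{t_l}(u_l,v_1,\dots,v_{t_l})\,\delta_{v_1}\cdots\delta_{v_{t_l}}\,dv .$$
The constant terms $t_l=0$ contribute nothing. Apply Theorem 2.3, where row $l$ has $t_l$ entries if $l\in L$, and the single entry $\delta_{u_l}$ otherwise.

A block has cumulant zero unless it has at least two entries, all with the same coordinate. Since $\mathcal M_t$ vanishes on repeated coordinates, we may discard partitions in which a block meets a row twice. Since the $u_l$ have distinct coordinates, we may discard those in which a block meets two rows outside $L$. Every remaining block has between $2$ and $k$ entries, and at least one lies in a row of $L$.

*Step 2: one variable for each block.* Let $Y$ consist of the tuples $w=(j,z^1,\dots,z^k)$ with $z^s\in\Sigma_j$, weighted by $\prod_s\mu_j(z^s)$. The maps $\pi_s(w)=(j,z^s)$ from $Y$ to $X$ preserve measure. For $2\le b\le k$ and any $G$ on $X^b$,
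$$\int G(v_1,\dots,v_b)\,\kappa(\delta_{v_1},\dots,\delta_{v_b})\,dv=\sum_\tau c_\tau\int_YG(\pi_{\tau(1)}w,\dots,\pi_{\tau(b)}w)\,dw.\tag{9}$$
Here $\tau(s)$ is the index of the part containing $s$, with the parts numbered so that $\tau(1)=1$. To verify (9), restrict to $v_1,\dots,v_b$ with a common coordinate and apply (3) to the normalized indicators $\delta_{v_s}+1$. If $v_1=u_l$ is held fixed, the integral over $Y$ becomes the average over the fibre $\pi_1w=u_l$.

Apply (9) to every block. A partition with $R$ blocks becomes a linear combination of networks, whose coefficients have total absolute value at most $k^{kR}$. Each network has one $Y$-variable for each block, and a further variable $w_l$ for each $l\in L$. Its factors are the kernels $\mathcal M_{t_l}$ for $l\in L$, with first argument $\pi_1w_l$ and the other arguments read from block variables through the maps $\pi_s$. For $l\notin L$, let $w_l$ denote the variable of the block that contains row $l$. The external variables are $w_1,\dots,w_d$, and each is finally averaged over $\pi_1w_l=u_l$.

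The hypotheses of Lemma 4.2 hold. Factor $l$ contains $w_l$, and every non-external block meets two rows of $L$. The factors are connected, because all the rows are connected and a row outside $L$ meets only one block.

*Step 3: summation.* Fix a proper split, and use Lemma 4.2, Fact 4.1(b) and (8). The numbers $p_l$ of unfrozen $v$-variables satisfy $p_l\le R$ and $\sum_lp_l\le2R$. Hence $\prod_l\sqrt{p_l!}\le R^R\le e^RR!$. Also $\sum_{l\in L}t_l\ge R$ and $C_1\rho\le1$. So each network has norm at most
$$C_1^k\lambda^2(eC_1\rho)^RR!.$$

The *type* of a block is the set $T\subseteq[d]$ of rows that it meets. The numbers $n_T$ of blocks of each type determine the $t_l$, and at most $\prod_{l\in L}t_l!/\prod_Tn_T!$ partitions have these numbers. The numerator cancels the factorials from Step 1. By the multinomial theorem, the sum of $R!/\prod_Tn_T!$ over all $(n_T)$ with total $R$ is at most $2^{kR}$. Altogether,
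$$\|K_L\|_*\le2^{k^2}C_1^k\lambda^2\sum_{R\ge1}\big(e(2k)^kC_1\rho\big)^R=2^{k^2}C_1^k\lambda^2.\qquad□$$

### 4.4 Proof of Theorem 1.1

For a distribution $Q$, the cumulants $\kappa_Q(\delta_{u_1},\dots,\delta_{u_d})$ are symmetric, and they have mean zero as any $u_l$ ranges over one coordinate. So there is a unique $\psi_Q\in\mathcal P$ with $\psi_Q[u_1,\dots,u_d]=\kappa_Q(\delta_{u_1},\dots,\delta_{u_d})$ for all $d\le k$ and all tuples with distinct coordinates.

**Proposition 4.5.** *There is $\eta>0$, depending only on $k$, such that every $f\in\mathcal P$ with $N(f)\le\eta$ equals $\psi_Q$ for some distribution $Q$.*

*Proof.* By (6), $\psi_{Q_h}^{(d)}=2^{-d}\sum_{L\subseteq[d]}K_L$. Under $\mu$, a non-empty product of $\delta_u$'s with distinct coordinates has mean zero. So (3) gives $K_\emptyset=0$ and $K_{\{1\}}=\mathcal M_{d-1}$, and similarly for the other singletons.

Let $\mathsf A$ multiply the components on sets of size $d$ by $d\,2^{-d-1}\rho^{d-1}$. By (7), Lemmas 4.3 and 4.4, and Fact 4.1,
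$$\psi_{Q_h}=\mathsf Ah+{\rm Err}(h),\qquad N({\rm Err}(h))\le C\lambda^2\quad\text{whenever }N(h)\le\lambda\le1 .$$
Thus the continuous map $h\mapsto\mathsf A^{-1}(f-{\rm Err}(h))$ sends the ball of radius $\lambda$ in $\mathcal P$ into the ball of radius $C_2(\eta+\lambda^2)$, where $C_2\ge1$ depends only on $k$. Take $\lambda=1/(2C_2)$ and $\eta=\lambda^2$. Brouwer's theorem gives a fixed point $h$, and $\psi_{Q_h}=f$. □

*Proof of Theorem 1.1.* Let $\Lambda=\|g_D\|_{\rm op}+\|g_D\|_{\rm loc}+\|g_D^{\le k/2}\|_2$, and assume $\Lambda>0$. Write $g_D=g'+g''$ with $g'=g_D^{\le k/2}$. Removing all components of a given size increases neither $\|\cdot\|_{\rm op}$ nor $\|\cdot\|_{\rm loc}$. Hence $\|g'\|_\partial\le\Lambda$ and $N(g'')\le\Lambda$.

Put $w=\Lambda\max\{2\cdot60^k,1/\eta\}$. Proposition 3.3 gives $Q'$ with $g_{Q'}=-g'/w$. Proposition 4.5 gives $Q''$ with $\psi_{Q''}=-g''/w$.

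A partition of at most $k$ items into two or more parts has a part of size at most $k/2$, and the cumulants of that order in $\psi_{Q''}$ vanish. So moments and cumulants on distinct coordinates coincide up to order $k$, that is, $g_{Q''}=\psi_{Q''}$. Now $Q=(Q'+Q'')/2$ has $g_Q=-g_D/(2w)$, and Fact 2.2 gives $\Delta(D,\mathcal D_{\rm kwi})\le2w$. □

*Remark 4.6.* The same argument realizes as $g_Q$ every $f\in\mathcal P$ for which the three norms in Theorem 1.1 are at most a small constant $c$. In particular, the distributions in Theorem 1.4(a) exist for all $\epsilon\le c\sqrt{n/(M\log q)}$.

## 5 Bounds in Terms of Fourier Coefficients

### 5.1 Uniform k-wise Independence

Let $\mu$ be uniform on $\mathbb Z_q^n$, and let $\gamma$ have support $G$. Then $\partial_\gamma\chi_a=0$ unless $G\subseteq{\rm supp}(a)$. In that case $\partial_\gamma\chi_a$ is a unimodular multiple of $\chi_{a'}$, where $a'$ is $a$ with the entries in $G$ set to zero.

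It follows that $\|g_D\|_\partial$ is at most the right side of (1), and that $\|g_D\|_\partial=\|g_D\|_2$ when $q=2$. Also $\|g_D\|_{\rm op}\le2^{k/2}\|g_D\|_2$, by comparison with the Frobenius norm. So Theorem 1.1 implies (1) and (2) up to a factor depending only on $k$.

*Proof of Corollary 1.3(a).* Let $\epsilon=\max_a|\hat D(a)|$ and $|\gamma|=j\le k$. Each Fourier coefficient of $\partial_\gamma g_D$ has magnitude at most $q^j\epsilon$, and only weights up to $k-j$ occur. With $y=k/(nq)$, the number of vectors of weight at most $t$ is at most $y^{-t}(1+qy)^n\le e^k(nq/k)^t$. Hence
$$\|\partial_\gamma g_D\|_2\le\epsilon\,e^{k/2}q^j(nq/k)^{(k-j)/2}.$$
Apply Theorem 1.2, noting that $60\sqrt e<100$. □

### 5.2 Non-uniform k-wise Independence

Let $\varphi^S$ be the ratio of the marginals of $D$ and $\mu$ on $S$. For $a$ with support $S$, the definition in [14] reads
$$\hat D^{\rm non}(a)=q^{-|S|}\sum_{z\in\mathbb Z_q^S}\varphi^S(z)\chi_a(z).$$

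*Proof of Corollary 1.3(b).* Let $\epsilon=\max_a|\hat D^{\rm non}(a)|$ and $0<|S|\le k$. By Fourier inversion, $\varphi^S$ equals $\sum_{{\rm supp}(a)=S}\hat D^{\rm non}(a)\overline{\chi_a}$ plus functions that each omit a coordinate of $S$. The operator $\prod_{i\in S}(I-\mathbf E_i)$ annihilates those functions and maps $\varphi^S$ to $(g_D)_S$. So $\|(g_D)_S\|_\infty\le(2q)^k\epsilon$. Therefore
$$\|g_D\|_\partial^2\le\sum_S\|(g_D)_S\|_\infty^2\le(en/k)^k(2q)^{2k}\epsilon^2,$$
and Theorem 1.2 applies. □

### 5.3 Testing Algorithm and its Analysis

The generic tester of [14] estimates every low-weight coefficient and accepts if all the estimates are small. Let $K$ be the factor in Corollary 1.3. To distinguish distance $0$ from distance greater than $\epsilon$, accuracy $\epsilon/(3K)$ suffices.

In the uniform case, Hoeffding's inequality and a union bound give this accuracy with $O_k\big((q(n+q))^k\epsilon^{-2}\log(nq)\big)$ samples. The bound in [14] is $\tilde O(n^{2k}q^{2k+2}\epsilon^{-2})$.

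With known non-uniform marginals, each coefficient is the mean of a variable bounded by $\theta=\max_{|\alpha|\le k}1/(q^{|\alpha|}\mu(\alpha))$. So $O_k\big(\theta^2n^kq^{2k}\epsilon^{-2}\log(nq)\big)$ samples suffice. The exponent of $n$ in [14] is $k^2-k+2$.

## 6 Tightness of the Bounds

### 6.1 Random Signs

*Proof of Theorem 1.4(a).* Let $g=\epsilon\sum_{0<{\rm wt}(a)\le k}\sigma_a\overline{\chi_a}$, which is real. If a real linear functional $\ell$ has norm at most $B$ with respect to $\|\cdot\|_2$, then Hoeffding's inequality gives $\Pr[|\ell(g)|>yB\epsilon]\le2e^{-y^2/4}$. So any fixed family of at most $e^m$ such functionals, with $m\ge1$, is bounded on $g$ by $CB\epsilon\sqrt m$, except with probability $1/(100(k+2))$. We use this for $k+2$ families.

First take the functionals $\xi^{\mathsf T}{\rm Flat}_{s,t}(g)\xi'$, with $\xi,\xi'$ in $1/4$-nets of the unit spheres. Here $B=2^{k/2}$ and $m=C(nq)^{k-1}$. This gives $\|g\|_{\rm op}\le C\epsilon(nq)^{(k-1)/2}$.

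Next, for each $1\le j\le k$, take the functionals $\mathbf E[r\,\partial_\gamma g]$, where $|\gamma|=j$ and $r$ lies in a $1/2$-net of the unit functions of degree at most $k-j$. Here $B=q^{j/2}$ and $m=C((nq)^{k-j}+\log(nq))$. This gives $\|g\|_{\rm loc}\le C\epsilon\sqrt{n^{k-1}q^k\log q}$.

Also $\|g^{\le k/2}\|_2\le\epsilon(nq)^{k/4}\le\epsilon(nq)^{(k-1)/2}$. The upper bound now follows from Theorem 1.1.

Finally, take the $q^n$ point evaluations, which have norm $\sqrt M$ on $\mathcal P$. They give $\|g\|_\infty\le C\epsilon\sqrt{Mn\log q}$. For $D$ with $g_D=g$ and any $D'\in\mathcal D_{\rm kwi}$,
$$\epsilon^2M=\mathbf E_Dg-\mathbf E_{D'}g\le2\|g\|_\infty\,\Delta(D,D').$$
This is the lower bound. □

### 6.2 Worst-case Distributions

**Lemma 6.1.** *If $D\le2\mu$ and $r$ is real of degree at most $k/2$, then $\mathbf E[g_Dr^2]\le C\|r\|_\partial^2\sqrt{\Delta(D,\mathcal D_{\rm kwi})}$.*

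*Proof.* For $D'\in\mathcal D_{\rm kwi}$, Cauchy–Schwarz gives
$$\mathbf E[g_Dr^2]=\mathbf E_Dr^2-\mathbf E_{D'}r^2\le\sum_x\big(D(x)-D'(x)\big)_+r(x)^2\le\sqrt{\Delta(D,D')\,\mathbf E_Dr^4}.$$
By (4), $\mathbf E_Dr^4\le2\|r^2\|_2^2\le C\|r\|_\partial^4$. □

*Proof of Theorem 1.4(b).* Let $f$ be the sum of $\lfloor n/j\rfloor$ characters with disjoint supports of size $j$, normalized so that $\|f\|_2=1$. Its flattenings are block diagonal, and $\|f\|_{\rm op}+\|f\|_{\rm loc}\le C/\sqrt n$. Proposition 3.3 gives $D\le2\mu$ with $g_D=cf$. Apply Lemma 6.1 to $r=1+f$, for which $\|r\|_\partial=\sqrt2$ and $\mathbf E[fr^2]=2$. □

*Proof of Theorem 1.4(c).* The uniform Boolean case is due to O'Donnell and Zhao [13], and like them we take $g_D$ symmetric and homogeneous. Let $\xi_i$ be the indicator of $x_i=0$, standardized to have mean zero and variance one. In both cases below $\xi_i^2\le n$. Put
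$$f_j=\binom nj^{-1/2}\sum_{|S|=j}\ \prod_{i\in S}\xi_i .$$
For $|\gamma|=t\le j\le k$ we have $\|\partial_\gamma f_j\|_2^2\le n^t\binom{n-t}{j-t}/\binom nj\le k^k$. So Proposition 3.3 gives $D\le2\mu$ with $g_D=cf_k$. Moreover,
$$\mathbf E\big[f_kf_{k/2}^2\big]=\binom k{k/2}\binom nk^{1/2}\Big/\binom n{k/2}\ge c .$$
By Lemma 6.1, $\Delta(D,\mathcal D_{\rm kwi})\ge c$.

Suppose first that $\mu$ is uniform and $q\le n$. Then $\xi_i=(q-1)^{-1/2}\sum_{{\rm supp}(a)=\{i\}}\chi_a$. Hence $\max_a|\hat D(a)|=c\binom nk^{-1/2}(q-1)^{-k/2}\le C(nq)^{-k/2}$, which matches Corollary 1.3(a).

For the non-uniform case, take any marginals of full support with $\mu_i(0)=1/2$, so that $\xi_i=2\cdot\mathbf 1[x_i=0]-1$. Since $k\ge2$, the marginals of $D$ are the $\mu_i$. Here $\max_a|\hat D^{\rm non}(a)|=c\binom nk^{-1/2}(2/q)^k\le Cn^{-k/2}q^{-k}$, which matches Corollary 1.3(b). □
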